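\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Bracketing the Mondrian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Mondrian kernel converges to the Laplace kernel uniformly on bounded sets and exponentially fast, a theorem of \citet{MK}. The proof is a classical \emph{bracketing} argument: we cover the domain with a fixed set of tiles and apply Hoeffding's inequality to the smallest and largest value that a single sample takes on each pair of tiles. For $M$ samples in $D$ dimensions, it improves the bound on the probability of an error above $\delta$ from $\mathcal{O}(M^{2/3}e^{-M\delta^2/(12D+2)})$ to $\mathcal{O}(e^{-M\delta^2/2})$, with an explicit constant valid for every $M$.
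\end{abstract}

\section{INTRODUCTION}

Random features make kernel methods cheaper by replacing a kernel with an average of simple random kernels \citep{RR}. In the \emph{Mondrian kernel} $k_M$ of \citet{MK}, the similarity of two points is the fraction of $M$ independent Mondrian partitions \citep{RT09} that keep them together. Its expectation $k_\infty$ is the Laplace kernel. The main theorem of \citet[Proposition~2]{MK} states that for every bounded $\calX\subseteq\Reals^D$ and every $\delta>0$, as $M\to\infty$,
\begin{equation}
\IP\left[\sup_{\bx,\bx'\in\calX}|k_M(\bx,\bx')-k_\infty(\bx,\bx')|>\delta\right]
=\mathcal{O}\left(M^{2/3}e^{-M\delta^2/(12D+2)}\right).
\label{eq:Original}
\end{equation}

The difficulty is that $k_M$ is discontinuous, so accuracy on a grid does not immediately extend to nearby points. The original proof and its later generalizations \citep{OT,OO} overlay all $M$ partitions and show that every cell of the overlay is likely to contain a grid point. Most of their work goes into the geometry of this overlay.

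We never form the overlay. A single Mondrian sample rarely splits a small box, and if it splits neither of two boxes, then it treats all pairs of points from those boxes alike. This is exactly the input needed for the bracketing proof of the uniform law of large numbers \citep{Blum,DeHardt}. A similar observation was used for random forests by \citet{Scornet}; Section~\ref{sec:Related} discusses this and other earlier work.

This note contains:
\begin{itemize}
\item a derivation of the one probability we need, that of splitting a given box (Section~\ref{sec:Process});
\item the proof of a stronger, non-asymptotic form of \eqref{eq:Original} (Section~\ref{sec:Kernel}); and
\item by-products that are not needed for \eqref{eq:Original}: the best constant in the exponent, uniformity over kernel widths, and bounds for oblique partitions (Section~\ref{sec:Extensions}).
\end{itemize}

\section{MONDRIAN PROCESS}
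\label{sec:Process}

Everything in this section is known, and is included to keep the proof self-contained.

\subsection{GENERATIVE PROCESS}

A \emph{box} is a product $\calA=\calA_1\times\cdots\times\calA_D$ of bounded intervals, possibly of length zero. Its \emph{linear dimension} $|\calA|$ is the sum of their lengths. A \emph{clock of rate} $r$ rings after an $\Exp(r)$ time, and never rings if $r=0$.

The Mondrian process on a box $\calX$ begins with the single cell $\calX$. Each cell $\calC$ independently waits for a clock of rate $|\calC|$. It then draws a \emph{cut} $(d,a)$, with $a\in\calC_d$, uniformly from the disjoint union of its $D$ sides, and is replaced by the cells $\{\bx\in\calC: x_d<a\}$ and $\{\bx\in\calC: x_d\geq a\}$. A \emph{Mondrian sample with lifetime} $\lambda$ is the partition present at time $\lambda$. The process on $\Reals^D$ restricts by definition to this process on each box, so for a bounded domain we may work in a closed box $\calX$ containing it. We assume $|\calX|>0$, and also $\lambda>0$, since $k_M=k_\infty=1$ when $\lambda=0$.

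\subsection{SPLITTING A BOX}

Call a set \emph{split} if no single cell contains it. The following is the competing clocks argument of \citet[Section~2.3]{MK}, which we need only up to the first cut through the box.

\begin{lemma}
\label{lem:Split}
The time at which a box $\calA\subseteq\calX$ becomes split has distribution $\Exp(|\calA|)$. In particular, a sample with lifetime $\lambda$ splits $\calA$ with probability $1-e^{-\lambda|\calA|}\leq\lambda|\calA|$.
\begin{proof}
While $\calA$ lies in a cell $\calC$, we can generate the next cut of $\calC$ by racing two independent clocks. The first has rate $|\calA|$ and produces a uniform cut with $a\in\calA_d$, which a.s.\ splits $\calA$. The second has rate $|\calC|-|\calA|$ and produces a uniform cut with $a\in\calC_d\setminus\calA_d$, which leaves $\calA$ inside a smaller cell. In that new cell the first rate is again $|\calA|$, so by lack of memory we may leave the first clock running and replace only the second. The second rate never exceeds $|\calX|$, so a.s.\ there are finitely many replacements in any bounded time interval. Hence $\calA$ becomes split exactly when the first clock rings.
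\end{proof}
\end{lemma}

\section{MONDRIAN KERNEL}
\label{sec:Kernel}

\subsection{LAPLACE LIMIT}

Take $M$ independent Mondrian samples with lifetime $\lambda$. Let $k^{(m)}(\bx,\bx')$ be $1$ if $\bx$ and $\bx'$ share a cell of the $m$-th sample and $0$ otherwise, and put
\begin{equation*}
k_M:=\frac1M\sum_{m=1}^M k^{(m)},
\qquad
k_\infty:=\IE[k^{(1)}]=\IE[k_M].
\end{equation*}
As cells are boxes, two points share a cell exactly when the box they span is not split. That box has linear dimension $\|\bx-\bx'\|_1$, so Lemma~\ref{lem:Split} identifies $k_\infty$ as the Laplace kernel, as in \citet{MK}:
\begin{equation*}
k_\infty(\bx,\bx')=e^{-\lambda\|\bx-\bx'\|_1}.
\end{equation*}

\subsection{UNIFORM CONVERGENCE}

We use the inequality of \citet[Theorem~1]{Hoeffding}: if $Z$ is the average of $M$ independent random variables with values in $[0,1]$ and $t>0$, then each of the events $Z-\IE Z\geq t$ and $\IE Z-Z\geq t$ has probability at most $e^{-2Mt^2}$.

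\begin{proposition}[Uniform convergence]
\label{prop:Main}
For all $M\geq1$ and $0<\varepsilon<\delta$,\footnote{Extrema over closed boxes in this section are unchanged if each coordinate is restricted to the rationals and the two endpoints, so they are measurable.}
\begin{equation*}
\IP\left[\sup_{\bx,\bx'\in\calX}|k_M(\bx,\bx')-k_\infty(\bx,\bx')|>\delta\right]
\leq 2\left\lceil\frac{2\lambda|\calX|}{\varepsilon}\right\rceil^{2D}e^{-2M(\delta-\varepsilon)^2}.
\end{equation*}
\begin{proof}
Divide each side of $\calX$ into $n:=\lceil2\lambda|\calX|/\varepsilon\rceil$ equal parts. This covers $\calX$ by $n^D$ closed boxes of linear dimension $|\calX|/n$, which we call \emph{tiles}. By Lemma~\ref{lem:Split}, a sample splits a given tile with probability at most $\varepsilon/2$. For each ordered pair of tiles $\calA,\calB$, possibly equal, define
\begin{equation*}
L:=\frac1M\sum_{m=1}^M\min_{\calA\times\calB}k^{(m)},
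\qquad
U:=\frac1M\sum_{m=1}^M\max_{\calA\times\calB}k^{(m)}.
\end{equation*}
If the $m$-th sample splits neither tile, then $k^{(m)}$ is constant on $\calA\times\calB$, so its minimum and maximum agree (Figure~\ref{fig:Tiles}). Otherwise they differ by at most $1$. Hence $\IE U-\IE L\leq\varepsilon$.

Everywhere on $\calA\times\calB$ we have $L\leq k_M\leq U$ and, taking expectations, $\IE L\leq k_\infty\leq\IE U$. Therefore
\begin{equation*}
(L-\IE L)-\varepsilon\;\leq\;k_M-k_\infty\;\leq\;(U-\IE U)+\varepsilon
\qquad\text{on }\calA\times\calB.
\end{equation*}
An error above $\delta$ anywhere on $\calA\times\calB$ thus forces $U-\IE U>\delta-\varepsilon$ or $\IE L-L>\delta-\varepsilon$. By Hoeffding's inequality, each of these has probability at most $e^{-2M(\delta-\varepsilon)^2}$. A union bound over the $n^{2D}$ pairs of tiles finishes the proof.
\end{proof}
\end{proposition}

Taking $\varepsilon=\delta/2$ gives the bound
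\begin{equation*}
2\left\lceil 4\lambda|\calX|/\delta\right\rceil^{2D}e^{-M\delta^2/2}.
\end{equation*}
The prefactor does not depend on $M$, and $1/2>1/(12D+2)$. Since every bounded domain lies in a closed box, this proves \eqref{eq:Original} in full.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\foreach \s in {0,4.6,9.2}{
  \begin{scope}[xshift=\s cm]
  \draw (0,0) rectangle (3,2.2);
  \fill[gray!35] (0.4,0.5) rectangle (0.9,1.0);
  \fill[gray!35] (1.9,1.0) rectangle (2.4,1.5);
  \node at (0.65,0.27) {$\calA$};
  \node at (2.65,1.25) {$\calB$};
  \end{scope}}
\draw[thick] (0,1.8)--(3,1.8) (1.4,1.8)--(1.4,2.2);
\draw[thick] (6,0)--(6,2.2) (6,1.8)--(7.6,1.8);
\draw[thick] (11.35,0)--(11.35,2.2) (9.2,1.8)--(11.35,1.8);
\node at (1.5,-0.4) {\small (a) $\min=\max=1$};
\node at (6.1,-0.4) {\small (b) $\min=\max=0$};
\node at (10.7,-0.4) {\small (c) $\min=0$, $\max=1$};
\end{tikzpicture}
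\caption{Extreme values of $k^{(m)}$ on $\calA\times\calB$ for three Mondrian samples. They can differ only if a tile is split, as in (c).}
\label{fig:Tiles}
\end{figure}

\section{EXTENSIONS}
\label{sec:Extensions}

\subsection{BEST EXPONENT}

Let $p_M$ be the probability in Proposition~\ref{prop:Main}. As $\varepsilon$ can be arbitrarily small,
\begin{equation*}
\limsup_{M\to\infty}\frac1M\ln p_M\leq-2\delta^2.
\end{equation*}
No constant larger than $2$ works for all domains and all $\delta$. Indeed, if $\calX$ contains points with $k_\infty(\bx,\bx')=1/2$, then $k_M(\bx,\bx')$ is the average of $M$ fair coin flips. For $0<\delta<1/2$, Cram\'er's theorem \citep[Theorem~2.2.3]{DZ} says that this average exceeds $1/2+\delta$ with probability $e^{-MI(\delta)+o(M)}$, where
\begin{equation*}
I(\delta)=(\tfrac12+\delta)\ln(1+2\delta)+(\tfrac12-\delta)\ln(1-2\delta)=2\delta^2+\mathcal{O}(\delta^4).
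\end{equation*}

\subsection{ALL KERNEL WIDTHS AT ONCE}

\citet{MK} select the kernel width by running the same $M$ processes up to a terminal time $\Lambda>0$ and picking a good $\lambda\in[0,\Lambda]$. The selected lifetime depends on the samples, so a bound for fixed $\lambda$ does not apply to it. Tiling the time axis as well covers this case. We write $k_{M,\lambda}$ for the kernel at time $\lambda$.

\begin{proposition}
\label{prop:Widths}
For all $M\geq1$ and $0<\varepsilon<\delta$,
\begin{equation*}
\IP\left[\sup_{\lambda\in[0,\Lambda]}\,\sup_{\bx,\bx'\in\calX}\left|k_{M,\lambda}(\bx,\bx')-e^{-\lambda\|\bx-\bx'\|_1}\right|>\delta\right]
\leq 2\left\lceil\frac{3\Lambda|\calX|}{\varepsilon}\right\rceil^{2D+1}e^{-2M(\delta-\varepsilon)^2}.
\end{equation*}
\begin{proof}
See Supplement~\ref{sec:Supplement}.
\end{proof}
\end{proposition}

\subsection{OTHER RANDOM PARTITIONS}
\label{sec:Other}

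The proof of Proposition~\ref{prop:Main} uses neither the shape of the cells nor the formula for $k_\infty$. It applies unchanged, with $c$ in place of $\lambda$, to any random partition that splits each box $\calA$ with probability at most $c|\calA|$. Supplement~\ref{sec:Supplement} checks this with $c=\lambda$ for the stable under iteration (STIT) tessellations used by \citet{OT}, and with $c=\lambda\sqrt D$ for the uniformly rotated Mondrian of \citet{OO}. Both papers obtain the rate $\mathcal{O}(M^{D+D/(2D+1)}e^{-M\delta^2/(4D+2)})$ for small $\delta$, which thus improves to $\mathcal{O}(e^{-M\delta^2/2})$ for every $\delta$.

\section{RELATED WORK}
\label{sec:Related}

\citet[Claim~2]{RR} proved uniform convergence of random binning features by passing to cells on which the whole feature map is constant. \citet{MK} took a similar route for the Mondrian kernel. They bound the number of cells by a Yule process, compare the projected cuts with a Poisson process to control their spacing, use continuity of the Laplace kernel, and optimize over a cell count threshold and the grid mesh. \citet{OT} and \citet{OO} control the overlay through Campbell's theorem and estimates on its typical cell. Proposition~\ref{prop:Main} keeps the grid, Hoeffding's inequality and the union bound from these proofs, and needs none of the other steps.

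This also explains the better exponent. In the three latter proofs, the probability that some cell misses the grid is bounded by a power of the mesh. The mesh is therefore taken exponentially small in $M$, and the union bound consumes most of Hoeffding's exponent. Our tiles may be split by a small fraction of the samples, so they need not shrink as $M$ grows.

The tools we use are not new. Enclosing a family of functions between finitely many lower and upper functions with close expectations is the method of \citet{Blum} and \citet{DeHardt}; see \citet[Theorem~2.4.1]{VW}. The closest precedent we know for random partitions is \citet[proof of Theorem~3.1]{Scornet}. To show that a finite random forest converges a.s.\ to the infinite one at all points simultaneously, he surrounds two points with small boxes and bounds the resulting error by the fraction of trees that cut those boxes. He also proves a functional central limit theorem; both results are asymptotic and concern forest predictions. For hyperplane tessellations of the sphere, \citet{PV} handle the same discontinuity with a softened Hamming distance and obtain a tail exponent free of the dimension. The contribution here is the observation that plain bracketing proves \eqref{eq:Original} and removes the need to study the overlay.

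\section{CONCLUSION}

Uniform convergence of the Mondrian kernel follows from Hoeffding's inequality and the fact that one sample seldom splits a small box. The resulting bound holds for every $M$, has an exponent that does not depend on the dimension, and carries over to data-dependent kernel widths and to oblique partitions. We have not tried to optimize its prefactor.

\begin{thebibliography}{13}

\bibitem[Balog et~al.(2016)]{MK}
M.~Balog, B.~Lakshminarayanan, Z.~Ghahramani, D.~M. Roy, and Y.~W. Teh.
\newblock The Mondrian kernel.
\newblock In \emph{Conf. Uncertainty in Artificial Intelligence (UAI)}, pages 32--41, 2016. arXiv:1606.05241.

\bibitem[Blum(1955)]{Blum}
J.~R. Blum.
\newblock On the convergence of empiric distribution functions.
\newblock \emph{Ann. Math. Statist.}, 26:527--529, 1955.

\bibitem[DeHardt(1971)]{DeHardt}
J.~DeHardt.
\newblock Generalizations of the Glivenko--Cantelli theorem.
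\newblock \emph{Ann. Math. Statist.}, 42:2050--2055, 1971.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
A.~Dembo and O.~Zeitouni.
\newblock \emph{Large Deviations Techniques and Applications}.
\newblock Springer, second edition, 1998.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Nagel and Weiss(2005)]{NW}
W.~Nagel and V.~Weiss.
\newblock Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration.
\newblock \emph{Adv. Appl. Probab.}, 37:859--883, 2005.

\bibitem[O'Reilly and Tran(2022)]{OT}
E.~O'Reilly and N.~M. Tran.
\newblock Stochastic geometry to generalize the Mondrian process.
\newblock \emph{SIAM J. Math. Data Sci.}, 4, 2022. arXiv:2002.00797.

\bibitem[Osborne and O'Reilly(2025)]{OO}
C.~Osborne and E.~O'Reilly.
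\newblock The uniformly rotated Mondrian kernel.
\newblock In \emph{Int. Conf. Artificial Intelligence Stat. (AISTATS)}, pages 4663--4671, 2025. arXiv:2502.04323.

\bibitem[Plan and Vershynin(2014)]{PV}
Y.~Plan and R.~Vershynin.
\newblock Dimension reduction by random hyperplane tessellations.
\newblock \emph{Discrete Comput. Geom.}, 51:438--461, 2014. arXiv:1111.4452.

\bibitem[Rahimi and Recht(2007)]{RR}
A.~Rahimi and B.~Recht.
\newblock Random features for large-scale kernel machines.
\newblock In \emph{Adv. Neural Information Proc. Systems (NIPS)}, 2007.

\bibitem[Roy and Teh(2009)]{RT09}
D.~M. Roy and Y.~W. Teh.
\newblock The Mondrian process.
\newblock In \emph{Adv. Neural Information Proc. Systems (NIPS)}, 2009.

\bibitem[Scornet(2016)]{Scornet}
E.~Scornet.
\newblock On the asymptotics of random forests.
\newblock \emph{J. Multivariate Anal.}, 146:72--83, 2016. arXiv:1409.2090.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
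A.~W. van~der Vaart and J.~A. Wellner.
\newblock \emph{Weak Convergence and Empirical Processes}.
\newblock Springer, 1996.

\end{thebibliography}

\bigskip
\centerline{\Large\textbf{Supplementary material}}
\appendix

\section{Proofs of the extensions}
\label{sec:Supplement}

\begin{proof}[Proof of Proposition~\ref{prop:Widths}]
Let $n:=\lceil3\Lambda|\calX|/\varepsilon\rceil$. Cover $\calX$ by $n^D$ tiles as before, and $[0,\Lambda]$ by $n$ closed intervals of length $\Lambda/n$. Fix tiles $\calA,\calB$, one such interval $J$, and points $\mathbf a\in\calA$, $\mathbf b\in\calB$. The function $(\bx,\bx',\lambda)\mapsto k^{(m)}_\lambda(\bx,\bx')$ is constant on $\calA\times\calB\times J$ unless the $m$-th process
\begin{itemize}
\item splits $\calA$ by time $\Lambda$,
\item splits $\calB$ by time $\Lambda$, or
\item first separates $\mathbf a$ from $\mathbf b$ at a time in $J$.
\end{itemize}
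By Lemma~\ref{lem:Split}, each of these events has probability at most $\Lambda|\calX|/n\leq\varepsilon/3$. For the third, this is because the separation time is exponential with rate $\|\mathbf a-\mathbf b\|_1\leq|\calX|$, so its density is at most $|\calX|$.

Define $L$ and $U$ as in Proposition~\ref{prop:Main}, with extrema over $\calA\times\calB\times J$. Then $\IE U-\IE L\leq\varepsilon$, so an error above $\delta$ on this set again forces $U-\IE U>\delta-\varepsilon$ or $\IE L-L>\delta-\varepsilon$. Hoeffding's inequality and a union bound over the $n^{2D+1}$ triples $(\calA,\calB,J)$ give the claim.
\end{proof}

\begin{proof}[Splitting probabilities for Section~\ref{sec:Other}]
A STIT tessellation is specified by a lifetime $\lambda$ and a probability distribution of unit normals $\mathbf u$ for its cuts. Its cell boundaries meet a compact convex set $\calA$ with probability $1-\exp(-\lambda\,\IE[w_{\mathbf u}(\calA)])$, where $w_{\mathbf u}$ denotes width in direction $\mathbf u$ (\citealp{NW}; see also \citealp[Section~2.1]{OT}). Every width of a box is at most its linear dimension, so we may take $c=\lambda$.

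The uniformly rotated Mondrian applies a random rotation $R$ to the inputs and then partitions them with an independent Mondrian sample. The columns of $R$ are unit vectors, so the smallest box containing $R\calA$ has linear dimension $\sum_{i,j}|R_{ij}|\,|\calA_j|\leq\sqrt D\,|\calA|$. Conditioning on $R$ and applying Lemma~\ref{lem:Split} to that box shows that we may take $c=\lambda\sqrt D$.
\end{proof}

\end{document}
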